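# Sparsity without constraint qualifications in semilinear parabolic boundary control with a mixed control-state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the boundary control of a semilinear parabolic equation on a bounded connected Lipschitz domain. The cost consists of quadratic tracking terms, a Tikhonov term, and $\kappa$ times the $L^1$-norm of the control. The constraints are $u_a\le u\le u_d+y$ with constants $u_a<0<u_d$. Without any constraint qualification, we describe the zero set of every local solution, for every $\kappa>0$, by an adjoint state whose multiplier may be a measure. If the zero control is feasible, it is the only local solution once $\kappa$ reaches the uniform bound of the multiplier-free adjoint states. In general, its role is taken by the feedback control $u=\min\{0,u_d+y\}$. This control is locally optimal for every target and all sufficiently large $\kappa$ if and only if it is feasible and a gain computed from one backward equation is less than one. Examples show that measures cannot be avoided and that one implication in the known sparsity theorem has to be corrected.

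**Keywords:** semilinear parabolic equation, sparse boundary control, mixed control-state constraints, constraint qualification, sparsity threshold

## 1. Introduction

We ask where, and for which sparsity parameters, an optimal control vanishes under a mixed control-state constraint. A model case is

$$\min\ \frac12\int_Q|y-y_Q|^2\,dxdt+\int_\Sigma\Big(\frac\nu2u^2+\kappa|u|\Big)\,d\sigma dt \tag{1.1}$$

subject to

$$\partial_ty-\Delta y=0\ \text{ in }Q,\qquad \partial_ny+y^3=u\ \text{ on }\Sigma,\qquad y(\cdot,0)=0, \tag{1.2}$$

$$u_a\le u\le u_d+y\quad\text{a.e. on }\Sigma. \tag{1.3}$$

Here $\Omega\subset\mathbb R^N$ is a bounded connected open set with Lipschitz boundary $\Gamma$, $Q=\Omega\times(0,T)$, and $\Sigma=\Gamma\times(0,T]$. The constants satisfy $\nu,\kappa>0$ and $u_a<0<u_d$.

Read $y$ as the temperature of a body and $u$ as that of its surroundings. Where the boundary temperature is below $-u_d$, the upper bound in (1.3) forces cooling, however large $\kappa$ is. The two bounds together also imply the pure state constraint $y\ge u_a-u_d$ on $\Sigma$. Both effects obstruct the usual proofs of sparsity.

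Regular multipliers for mixed constraints were studied by Tröltzsch (1979), Bergounioux and Tröltzsch (1999), Rösch and Tröltzsch (2007), and Khanh and Kien (2023). Sparsity under such constraints was treated by Casas and Tröltzsch (2020) for the linear heat equation. Casas and Tröltzsch (2021) consider semilinear distributed control with two-sided constraints, under a structural condition on almost active sets that they verify for large $\kappa$.

The closest result is Theorem 4.5 of Casas and Tröltzsch (2019), which concerns exactly the class of problems considered here. Let $\bar u$ be a local solution with state $\bar y$, let $y^0$ be the state of $u=0$, and let $S$ be the derivative of the control-to-boundary-state map at $\bar u$. Their Assumptions 3, 4 and 5 require, on $\Sigma$ and with some $\delta>0$,

- **(H1)** $u_d+y^0\ge\delta$;
- **(H2)** $u_0\le u_d+\bar y+S(u_0-\bar u)-\delta$ for some bounded $u_0\ge u_a$;
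- **(H3)** $u_a\le u_d+\bar y+S(u_a-\bar u)$.

Their theorem states that a bounded multiplier exists and that the associated adjoint state $\bar\psi$ satisfies, almost everywhere,

$$|\bar\psi|\le\kappa\ \Rightarrow\ \bar u=0,\qquad \bar u=0\ \Rightarrow\ \bar\psi\le\kappa. \tag{1.4}$$

For large $\kappa$, it states that $\bar u=0$ is equivalent to $|\bar\psi|\le\kappa$, and eventually that $\bar u$ vanishes identically. These last assertions rest on a comparison of $J(\bar u)$ with $J(0)$, which requires global optimality. Moreover, for long time horizons (H3) fails at $\bar u=0$ already in the model problem (Example 1).

We remove (H1)–(H3) and obtain the following results in Theorems 4.3 and 4.4.

1. We determine the zero set of every local solution for every $\kappa>0$. The multiplier may contain a measure, even under (H1) (Example 3). The result also corrects the first implication in (1.4), which can fail under (H1)–(H3) (Example 2).
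2. If zero is feasible, a local solution vanishes whenever its multiplier-free adjoint state $\bar\varphi$ satisfies $|\bar\varphi|\le\kappa$ on $\Sigma$. Under (H1), this condition is also necessary. Hence zero is the only local solution for all large $\kappa$ if and only if it is feasible.
3. If zero is not feasible, we compare with the control $u^\flat$ given by $u=\min\{0,u_d+y\}$, which acts only when it is forced to. For large $\kappa$, all local solutions vanish after the last time at which $u^\flat$ acts. Furthermore, $u^\flat$ is locally optimal for every target and all sufficiently large $\kappa$ if and only if it is feasible and a gain $\gamma^\flat$ is less than one. For convex nonlinearities it is then the only local solution. We know of no earlier result of this kind.

The proofs use the one-sided form of the mixed constraint, and two-sided mixed constraints are not covered.

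Several ingredients are known. The comparison arguments develop the inverse isotony of Casas and Tröltzsch (2019). The slack of a mixed constraint serves as a new control in Meyer, Rösch and Tröltzsch (2006). Measures at irregular points of mixed constraints go back to Dubovitskii and Milyutin; see Dmitruk and Osmolovskii (2022). For pure control constraints, projection formulas and thresholds in terms of the adjoint state are found in Stadler (2009) and Casas, Herzog and Wachsmuth (2012), and for bilinear systems in El Mezegueldy and Dardour (2026).

## 2. The state equation and comparison theorems

From now on, the state equation is

$$\partial_ty-\Delta y+d(x,t,y)=0\ \text{ in }Q,\qquad \partial_ny+b(x,t,y)=u\ \text{ on }\Sigma,\qquad y(\cdot,0)=y_0. \tag{2.1}$$

**Assumption 1** *We have $y_0\in L^\infty(\Omega)$, $q>N/2+1$ and $p>N+1$. The functions $d,b$ are measurable in $(x,t)$ and of class $C^1$ in $y$, with $d(\cdot,\cdot,0)\in L^q(Q)$ and $b(\cdot,\cdot,0)\in L^p(\Sigma)$. Uniformly in $(x,t)$, their derivatives $d_y,b_y$ are bounded at $y=0$, bounded from below, and Lipschitz in $y$ on bounded intervals.*

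We write $\Sigma_\theta=\Gamma\times(\theta,T]$, and $X_\theta$ is the space of functions in $L^\infty(\Sigma)$ that vanish outside $\Sigma_\theta$. We put

$$\tau(w)=\max\{\theta\in[0,T]:w\in X_\theta\}.$$

The norm of $L^\infty(\Sigma)$ is $\|\cdot\|_\infty$, and $\mathbb P_I$ is the projection onto an interval $I$. Integrals without indicated measure refer to $d\sigma dt$.

**Theorem 2.1** (Casas and Tröltzsch, 2019, Theorems 2.1 and 2.4) *For each $u\in L^p(\Sigma)$, (2.1) has a unique bounded weak solution $y_u$. The map $u\mapsto y_u$ is of class $C^1$ from $L^p(\Sigma)$ to $L^\infty(Q)$, and its derivative is obtained by linearizing (2.1). It is bounded on bounded sets and maps weakly convergent sequences to uniformly convergent ones.*

Consider a weak solution of the heat equation with source in $L^q(Q)$ and Neumann datum in $L^p(\Sigma)$. It is continuous in $\bar\Omega\times(0,T]$, and in $\bar Q$ if its initial value is continuous. See Nittka (2014), Theorem 3.3 and Remark 3.4; for $N=1$ one uses the explicit heat kernel. After moving the zero order terms to the right-hand sides, this applies to (2.1). It also applies to

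$$\partial_tz-\Delta z+\alpha z=g,\qquad \partial_nz+\beta z=w,\qquad z(\cdot,0)=z_0, \tag{2.2}$$

where $\alpha,\beta,z_0$ are bounded, $g\in L^q(Q)$ and $w\in L^p(\Sigma)$. We always use the continuous representatives.

**Lemma 1** *Let $g,w,z_0\ge0$.*

*(i) We have $z\ge0$, and $z$ does not increase if $\alpha$ or $\beta$ is increased.*

*(ii) Let $\theta\in(0,T]$. Then $z>0$ in $\bar\Omega\times[\theta,T]$, unless $z_0=0$ and $g,w$ vanish a.e. for $t<\theta$.*

**Proof** The first assertion of (i) is the weak maximum principle, obtained by testing with $z^-$. The second follows by applying it to the difference of two solutions.

For (ii), there is $\theta'\in(0,\theta)$ with $z(\cdot,\theta')\ne0$, since otherwise the data would vanish. By (i), $z$ dominates for $t\geq\theta'$ the solution of the homogeneous problem that starts from $z(\cdot,\theta')$ and has the constant coefficients $\|\alpha\|_{L^\infty}$, $\|\beta\|_{L^\infty}$. On a connected Lipschitz domain, the Robin heat semigroup maps nonzero nonnegative continuous functions to functions that are positive on all of $\bar\Omega$; see Arendt, ter Elst and Glück (2020), Theorem 4.5. This proves (ii). □

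By (i) and comparison with constant coefficients, the constant in the standard estimate

$$\|z\|_{L^\infty(Q)}\le C\big(\|g\|_{L^q(Q)}+\|w\|_{L^p(\Sigma)}+\|z_0\|_{L^\infty(\Omega)}\big) \tag{2.3}$$

depends on $\alpha,\beta$ only through bounds for them.

For $g=0$ and $z_0=0$, we call $S:w\mapsto z|_\Sigma$ the *transfer operator* with coefficients $(\alpha,\beta)$. The one with coefficients $(\alpha,\beta-1)$ is denoted by $R$. Moving $z$ from one side of the boundary condition to the other shows that

$$(I-S)^{-1}=I+R\quad\text{in }L^\infty(\Sigma). \tag{2.4}$$

For bounded $w\ge0$, the functions $Sw$ and $Rw$ vanish for $t\le\tau(w)$ and are positive for $t>\tau(w)$. We write $S_u,R_u$ if $\alpha=d_y(\cdot,y_u)$ and $\beta=b_y(\cdot,y_u)$.

For a nonnegative Radon measure $\mu$ on $\Sigma_\theta$, we define the function $S^*\mu\ge0$ on $\Sigma_\theta$ by

$$\int_{\Sigma_\theta}(S^*\mu)\,w=\int_{\Sigma_\theta}Sw\,d\mu\qquad\forall w\in X_{\theta'},\ \theta'>\theta .$$

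By (2.3), $S^*\mu\in L^{p/(p-1)}(\Sigma_{\theta'})$, and its values in $\Sigma_{\theta'}$ depend only on the restriction of $\mu$ to $\Sigma_{\theta'}$. Locally integrable functions are identified with measures. For bounded $m$, $S^*m$ is the trace of the solution of the backward problem with boundary datum $m$. It is continuous on $\bar\Sigma$ and vanishes at $t=T$.

We set $\rho=R^*1$ and $\rho_u=R_u^*1$. Then $\rho=S^*(1+\rho)$.

**Lemma 2** *Let $c\ge0$, and let $m\ge0$ be locally integrable in $\Sigma_\theta$ with $m\le S^*m+c$. Then $m\le c(1+\rho)$ and $S^*m\le c\rho$ in $\Sigma_\theta$.*

**Proof** Take $0\le\phi\in X_{\theta'}$ with $\theta'>\theta$, and put $w=\phi+R\phi\ge0$. By (2.4),

$$\int m\phi=\int m(w-Sw)=\int(m-S^*m)w\le c\int w=c\int(1+\rho)\phi .$$

This is the first estimate. Applying $S^*$ gives the second. □

**Theorem 2.2 (Comparison)** *Let $u_1,u_2\in L^\infty(\Sigma)$.*

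*(i) If $u_1-u_2\le(y_{u_1}-y_{u_2})^+$ a.e. on $\Sigma$, then $u_1\le u_2$.*

*(ii) If $u_1\le u_2$ and $\tau=\tau(u_2-u_1)$, then $y_{u_1}=y_{u_2}$ for $t\le\tau$, and $y_{u_1}<y_{u_2}$ in $\bar\Omega\times(\tau,T]$.*

*(iii) For each $e\in L^\infty(\Sigma)$, the equation $u-y_u=e$ has a unique solution $u=\Lambda(e)\in L^\infty(\Sigma)$. The map $\Lambda$ is of class $C^1$, with $\Lambda'(e)=I+R_u$. If $e_1\le e_2$ for $t<\theta$, then $\Lambda(e_1)\le\Lambda(e_2)$ for $t<\theta$.*

**Proof** The difference $y_{u_1}-y_{u_2}$ solves (2.2) with $w=u_1-u_2$, $g=0$ and $z_0=0$. The coefficients are the averages of $d_y,b_y$ between the two states. Hence Lemma 1 gives (ii). In (i), we have $w^+\le(Sw)^+\le S(w^+)$, and (2.4) yields $w^+\le0$.

For (iii), let $\hat y_e$ solve (2.1) with $b-y$ in place of $b$ and with control $e$. Then $\Lambda(e)=e+\hat y_e|_\Sigma$ is a solution, and Theorem 2.1 gives its derivative. Solutions $u_1,u_2$ for $e_1,e_2$ satisfy $u_2-u_1=(I+R)(e_2-e_1)$ with the averaged coefficients. This proves uniqueness and the last assertion. □

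## 3. Optimal control problem and its feasible set

We minimize $J(u)=f(u)+\kappa j(u)$, where $j(u)=\int_\Sigma|u|$ and

$$f(u)=\frac{\nu_Q}2\int_Q|y_u-y_Q|^2dxdt+\frac{\nu_T}2\int_\Omega|y_u(x,T)-y_T|^2dx+\frac\nu2\int_\Sigma u^2,$$

over the set

$$F=\{u\in L^\infty(\Sigma):u_a\le u\le h_u\text{ a.e.}\},\qquad h_u:=u_d+y_u|_\Sigma .$$

**Assumption 2** *The constants satisfy $\nu,\kappa>0$, $\nu_Q,\nu_T\ge0$, $\nu_Q+\nu_T>0$ and $u_a<0<u_d$. The targets $y_Q,y_T$ are bounded, and $F\neq\emptyset$.*

Assumptions 1 and 2 are in force throughout. Under them a global solution exists (Casas and Tröltzsch, 2019, Theorem 3.1). A *local solution* minimizes $J$ over its neighbours in $F$ with respect to the $L^\infty$-norm. This includes all local solutions in the sense of $L^p(\Sigma)$.

We have $f'(u)w=\int_\Sigma(\varphi_u+\nu u)w$, where the multiplier-free adjoint state $\varphi_u$ solves

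$$\begin{aligned}&-\partial_t\varphi-\Delta\varphi+d_y(\cdot,y_u)\varphi=\nu_Q(y_u-y_Q),\qquad \partial_n\varphi+b_y(\cdot,y_u)\varphi=0,\\ &\varphi(\cdot,T)=\nu_T(y_u(\cdot,T)-y_T).\end{aligned}$$

Two controls will be important. The first is $v=\Lambda(u_d)$. It satisfies $v=h_v$ and is therefore continuous on $\Sigma$. With the convention $\sup\emptyset=0$, we put

$$t_0=\sup\{t\in(0,T]:v(x,t)=u_a\text{ for some }x\in\Gamma\}.$$

The second is the *idle control* $u^\flat$, defined by

$$u^\flat=\min\{0,h_{u^\flat}\}. \tag{3.1}$$

**Lemma 3** *(i) Every $u\in F$ satisfies $u\le v$, $u_a\le h_u\le v$ everywhere on $\Sigma$, and $u=v$ for $t<t_0$. If $0\in F$, then $t_0=0$.*

*(ii) Let $c\ge0$ and $u_1,u_2\in L^\infty(\Sigma)$. If $u_1\le\min\{-c,h_{u_1}\}$ and $u_2\ge\min\{-c,h_{u_2}\}$, then $u_1\le u_2$.*

*(iii) Equation (3.1) has a unique bounded solution. It is zero if and only if $0\in F$.*

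**Proof** (i) We have $u-v\le y_u-y_v$, so $u\le v$ by Theorem 2.2. Thus $u_a\le h_u\le v$, everywhere by continuity. At a point $(x,t)$ with $v=u_a$ we get $y_u=y_v$, hence $t\le\tau(v-u)$. If $0\in F$, then $v\ge0>u_a$.

(ii) We have $u_1-u_2\le(h_{u_1}-h_{u_2})^+$, and Theorem 2.2(i) applies.

(iii) Uniqueness follows from (ii). For existence, put $c=\|y_v\|_\infty$ and $\underline u=\Lambda(-c)$. Then $\underline u\le v$, so $\underline u=y_{\underline u}-c\le\min\{0,h_{\underline u}\}$. By induction, the sequence $u_0=0$, $u_{k+1}=\min\{0,h_{u_k}\}$ is nonincreasing and stays above $\underline u$. By Theorem 2.1, its limit solves (3.1). Finally, zero solves (3.1) exactly if $h_0\ge0$. □

In particular, $F$ is bounded. Hence the constants

$$K=\sup_{u\in F}\|\varphi_u\|_\infty,\qquad P=\sup_{u\in F}\|\rho_u\|_\infty,\qquad K_1=K+(K+\nu|u_a|)P$$

are finite. They do not depend on $\kappa$.

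Let $y^\flat$ and $h^\flat$ be the state and the upper bound belonging to $u^\flat$. We define the relatively open sets $A,B\subset\Sigma$ and the time $t^\flat$ by

$$A=\{h^\flat<0\},\qquad B=\{h^\flat>0\},\qquad t^\flat=\sup\{t:(x,t)\in A\text{ for some }x\}.$$

Thus $t^\flat=0$ if $0\in F$. For $\zeta\ge0$, put

$$\Theta(\zeta)=\zeta+1\ \text{ on }A,\qquad \Theta(\zeta)=(\zeta-1)^+\ \text{ on }\Sigma\setminus A .$$

The function $\Theta$ is nondecreasing and has Lipschitz constant one.

**Lemma 4** *Let $S$ be a transfer operator.*

*(i) The equation $\zeta=S^*\Theta(\zeta)$ has a unique bounded solution $\zeta\ge0$. It satisfies $\zeta\le\rho$ and does not increase if the coefficients of $S$ are increased.*

*(ii) Let $c\ge0$, and let $\omega\ge0$ be locally integrable in $\Sigma_\theta$. In $\Sigma_\theta$,*

$$\omega\le S^*\big(\kappa\Theta(\omega/\kappa)+c\big)\ \Rightarrow\ \omega\le\kappa\zeta+c\rho,$$
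$$\omega\ge S^*\big(\kappa\Theta(\omega/\kappa)-c\big)\ \Rightarrow\ \omega\ge\kappa\zeta-c\rho .$$

*(iii) If the coefficients are changed by at most $\varepsilon\le1$, the new solution satisfies $\hat\zeta\le\zeta+C\varepsilon$, with $C$ independent of the change.*

**Proof** The iterates $\zeta_0=0$, $\zeta_{k+1}=S^*\Theta(\zeta_k)$ are nondecreasing. They stay below $\rho$, because $\Theta(\rho)\le1+\rho$. Their limit is a solution. By Lemma 1(i), the iterates do not increase with the coefficients.

In (ii), put $e=\omega-\kappa\zeta$ in the first case and $e=\kappa\zeta-\omega$ in the second. In both cases, $e\le S^*(e^++c)$. Lemma 2, applied to $m=e^++c$, gives $e\le c\rho$. The choice $c=0$ proves uniqueness.

In (iii), (2.3) shows that $\|\hat S^*-S^*\|_{\mathcal L(L^\infty)}\le C\varepsilon$ and that $\hat\zeta$ is bounded uniformly. Hence $e=\hat\zeta-\zeta$ satisfies $e^+\le S^*e^++C\varepsilon$, and Lemma 2 applies. □

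We write $\zeta_u$ for the solution with $S=S_u$. It is the trace of the solution of

$$-\partial_t\zeta-\Delta\zeta+d_y(\cdot,y_u)\zeta=0,\qquad\partial_n\zeta+b_y(\cdot,y_u)\zeta=\Theta(\zeta),\qquad\zeta(\cdot,T)=0 .$$

One may think of $\zeta$ as the amount of forced cooling that is saved later by one unit of heat supplied at $(x,t)$. The *gain* of $u$ is $\gamma_u=\sup_B\zeta_u$. If $u^\flat\in F$, we set

$$\gamma^\flat=\gamma_{u^\flat},\qquad \gamma^*=\sup\{\gamma_u:u\in F,\ u\ge u^\flat\}.$$

These numbers depend neither on $\kappa,\nu$ nor on the targets. They vanish if $0\in F$.

## 4. Necessary optimality conditions and sparsity

In this section, $\bar u$ is a local solution. We abbreviate $\bar y=y_{\bar u}$, $\bar\varphi=\varphi_{\bar u}$, $h=h_{\bar u}$, $S=S_{\bar u}$ and $R=R_{\bar u}$. The slacks of the two constraints are

$$r=\bar u-u_a\ge0,\qquad s=h-\bar u\ge0 .$$

### 4.1. Linearization

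The following lemma takes the place of the Slater condition.

**Lemma 5** *The function $w_0=s+Rs\geq 0$ satisfies $w_0-Sw_0=s$. For each $\theta\in(t_0,T)$, there is $c_\theta>0$ such that $r+w_0\ge c_\theta$ a.e. in $\Sigma_\theta$.*

**Proof** The identity follows from (2.4). The function $r+w_0=(h-u_a)+Rs$ is a sum of two nonnegative continuous functions on $\Sigma$. Suppose that both vanish at $(x,t)$. Then $t\le\tau(s)$.

By Theorem 2.2(iii), $\bar u=\Lambda(u_d-s)$ and $v=\Lambda(u_d)$ agree before $\tau(s)$. Consequently $v(x,t)=h(x,t)=u_a$, and so $t\le t_0$. Thus $r+w_0$ is positive on the compact set $\Gamma\times[\theta,T]$. □

We define the convex continuous functional

$$\ell(w)=\int_\Sigma(\bar\varphi+\nu\bar u)w+\kappa\big(j(\bar u+w)-j(\bar u)\big).$$

Let $D$ be the convex set of all $w\in L^\infty(\Sigma)$ with $w\ge-r$ that satisfy $w-Sw\ge0$ for $t<\theta$, for some $\theta\in(t_0,T)$ depending on $w$.

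**Theorem 4.1 (Linearization)** *If $w\in D$ and $w-Sw\le s$, then $\ell(w)\ge0$.*

**Proof** The convex combinations of $w$ and $w_0$ satisfy the same hypotheses. By Lemma 5 and the continuity of $\ell$, we may therefore assume that $r+w\ge c>0$ in $\Sigma_\theta$.

Put $\xi=w-Sw$ and $u_\varepsilon=\Lambda(u_d-s+\varepsilon\xi)$ for $0<\varepsilon<1$. By Theorem 2.2(iii), $u_\varepsilon=\bar u+\varepsilon w+o(\varepsilon)$ in $L^\infty(\Sigma)$. We check that $u_\varepsilon$ is feasible.

- The upper constraint holds because $u_\varepsilon-h_{u_\varepsilon}=-s+\varepsilon\xi\le0$.
- For $t<\theta$ we have $\xi\ge0$, hence $u_\varepsilon\ge\bar u\ge u_a$.
- In $\Sigma_\theta$, we have $u_\varepsilon-u_a=(1-\varepsilon)r+\varepsilon(r+w)+o(\varepsilon)\ge0$ for small $\varepsilon$.

Since $j$ is convex and Lipschitz, local optimality gives $0\le J(u_\varepsilon)-J(\bar u)\le\varepsilon\ell(w)+o(\varepsilon)$. □

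### 4.2. Lagrange multiplier rule and minimum principle

Let $Z=\{(x,t)\in\Sigma_{t_0}:h(x,t)=u_a\}$ be the relatively closed set where the two bounds meet. A *Lagrange multiplier* for $\bar u$ is a Radon measure

$$\bar\mu=m\,d\sigma dt+\eta\quad\text{on }\Sigma_{t_0}$$

with the following properties. The function $m\ge0$ is locally integrable, and $\eta\ge0$ is concentrated on $Z$. There is a measurable $\bar\lambda$ with $|\bar\lambda|\le1$ and $\bar\lambda\bar u=|\bar u|$ such that, a.e. in $\Sigma_{t_0}$, the adjoint state $\bar\psi=\bar\varphi-S^*\bar\mu$ satisfies

$$\bar\psi+\nu\bar u+\kappa\bar\lambda+m\ge0\ \text{ with equality where }\bar u>u_a,\qquad m\,(h-\bar u)=0. \tag{4.1}$$

For $t\le t_0$, where all feasible controls coincide, we put $\bar\psi=-\infty$. If $t_0=0$, as is the case under (H1), the multipliers of Casas and Tröltzsch (2019) are those with $\eta=0$ and bounded $m$.

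**Theorem 4.2 (Existence of a multiplier)** *Every local solution has a Lagrange multiplier.*

The proof is given in the Appendix. We write

$$\omega=S^*\bar\mu=\bar\varphi-\bar\psi\ge0,\qquad \Phi(\psi)=\frac1\nu\big[(-\psi-\kappa)^+-(\psi-\kappa)^+\big],\qquad\Phi(-\infty)=+\infty .$$

**Corollary 1 (Pointwise minimum principle)** *For every Lagrange multiplier,*

$$\bar u=\min\{h,\max\{u_a,\Phi(\bar\psi)\}\}\quad\text{a.e. in }\Sigma. \tag{4.2}$$

*Moreover, a.e. in $\Sigma_{t_0}$,*

$$m\le(\omega-\bar\varphi+\kappa+\nu|u_a|)^+\quad\text{where }h>u_a, \tag{4.3}$$
$$m\le(\omega-\bar\varphi-\kappa)^+\quad\text{where }h>0. \tag{4.4}$$

**Proof** For $t<t_0$ we have $\bar u=v=h$, which is (4.2).

In $\Sigma_{t_0}$, (4.1) gives $(\bar\psi+\nu\bar u+\kappa\bar\lambda)(u-\bar u)\ge-m(u-\bar u)\ge0$ for all $u\in[u_a,h]$. So $\bar u$ minimizes the strictly convex function $u\mapsto\bar\psi u+\frac\nu2u^2+\kappa|u|$ on $[u_a,h]$. Its minimizer on $\mathbb R$ is $\Phi(\bar\psi)$, and (4.2) follows.

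Where $m>0$ and $h>u_a$, we have $\bar u=h$ and $m=\omega-\bar\varphi-\nu h-\kappa\bar\lambda$. This yields (4.3). It also yields (4.4), since $\bar\lambda=1$ if $\bar u>0$. □

**Remark 1** If $t_0=0$ and $Z=\emptyset$, then $\bar\mu=m$ is bounded by (4.3) and Lemma 2.

If $0\in F$, then $\bar\mu$ is a finite measure. Indeed, $v\ge0$, and $v-h$ tends to zero uniformly as $t\to0$. Hence $Z\subset\Sigma_\theta$ for some $\theta>0$, and $\eta$ is finite. By (4.3), $m\le S^*m+\xi$ with

$$\xi=S^*\eta+|\bar\varphi|+\kappa+\nu|u_a|+m\chi_{\Sigma_\theta}\in L^1(\Sigma).$$

The computation in Lemma 2 with $\phi=\chi_{\Sigma_{\theta'}}$ then bounds $\int_{\Sigma_{\theta'}}m$ independently of $\theta'$.

### 4.3. Sparsity of the optimal control

We can now prove the main result.

**Theorem 4.3 (Sparsity)** *Let Assumptions 1 and 2 hold, and let $\bar u$ be a local solution for some $\kappa>0$. Then a Lagrange multiplier exists, and the following statements hold for every such multiplier.*

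*(i) Almost everywhere in $\Sigma$,*

$$\bar u=0\iff\big(h>0\text{ and }|\bar\psi|\le\kappa\big)\ \text{ or }\ \big(h=0\text{ and }\bar\psi\le\kappa\big). \tag{4.5}$$

*Almost everywhere in $\Sigma_{t_0}$,*

$$\bar u=0\iff|\bar\psi+m|\le\kappa,\qquad\bar\lambda=\mathbb P_{[-1,1]}\Big(-\frac{\bar\psi+m}\kappa\Big). \tag{4.6}$$

*(ii) Let $c\ge0$ be such that the constant control $-c$ satisfies $h_{-c}>0$ on $\Sigma$. If $\bar\varphi\le\kappa+\nu c$ on $\Sigma$, then $h>0$ on $\Sigma$, the multiplier is a bounded function, and a.e. in $\Sigma$*

$$\bar u=0\iff|\bar\psi|\le\kappa,\qquad\bar\lambda=\mathbb P_{[-1,1]}(-\bar\psi/\kappa). \tag{4.7}$$

*(iii) Let $\|\bar\varphi\|_\infty\le\kappa$, which is true if $\kappa\ge K$. Then*

$$\bar u\ge u^\flat,\qquad\min\{\bar u,0\}=\min\{h,0\},\qquad\bar u=0\ \text{ a.e. in }\Sigma_{t^\flat}.$$

*In particular, if $0\in F$, then zero is the only local solution for all $\kappa\ge K$. If $h_0>0$ a.e. on $\Sigma$, then $\bar u$ is the zero control if and only if $\|\bar\varphi\|_\infty\le\kappa$.*

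*(iv) Let $u^\flat\in F$ and $\kappa\ge K$. Then $\bar u\le0$ a.e. in the set $\{\zeta_{\bar u}\le1-K_1/\kappa\}$. If $\gamma^*<1$, then $u^\flat$ is the only local solution for all $\kappa\ge K_1/(1-\gamma^*)$.*

**Proof** Existence is Theorem 4.2.

(i) We use (4.2) and $u_a<0$. If $h>0$, then $\bar u=0$ means $\Phi(\bar\psi)=0$. If $h=0$, it means $\Phi(\bar\psi)\ge0$. If $h<0$, it is impossible. This is (4.5).

By (4.1), $\bar\psi+m<-\kappa$ where $\bar u>0$, and $\bar\psi+m>\kappa$ where $\bar u<0$. Where $\bar u=0$, we have $\bar\psi+m=-\kappa\bar\lambda$. This proves (4.6).

(ii) From $\bar\psi\le\bar\varphi\le\kappa+\nu c$ we get $\Phi(\bar\psi)\ge-c$. Hence $\bar u\ge\min\{-c,h\}$ by (4.2). Lemma 3(ii) with $u_1=-c$ gives $\bar u\ge-c$, and so $v\geq h\ge h_{-c}>0$. Therefore $t_0=0$ and $Z=\emptyset$, and Remark 1 shows that $\bar\mu$ is bounded.

The equivalence in (4.7) follows from (4.5). By (4.2), $\bar\psi<-\kappa$ where $\bar u>0$, and $\bar\psi>\kappa$ where $\bar u<0$. Where $\bar u=0$, we have $m=0$ and hence $\bar\psi=-\kappa\bar\lambda$. This gives the formula for $\bar\lambda$.

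(iii) Since $\bar\psi\le\bar\varphi\le\kappa$, (4.2) yields $\min\{0,h\}\le\bar u\le h$. This proves the second relation, and the first follows from Lemma 3(ii). With $\tau=\tau(\bar u-u^\flat)$, Theorem 2.2(ii) gives

$$\bar u=u^\flat\ \text{ for }t<\tau,\qquad h>h^\flat\ \text{ in }\Sigma_\tau. \tag{4.8}$$

Put $\theta=\max\{\tau,t^\flat\}$. For $t^\flat<t<\theta$, we have $\bar u=u^\flat=0$. In $\Sigma_\theta$ we have $v\ge h>h^\flat\ge0$. Thus $t_0\le\theta$, the measure $\eta$ vanishes on $\Sigma_\theta$, and $\omega=S^*m$ there. By (4.4),

$$m\le(\omega-\bar\varphi-\kappa)^+\le\omega=S^*m\quad\text{in }\Sigma_\theta .$$

Lemma 2 with $c=0$ shows that $m=0$ in $\Sigma_\theta$. Hence $\bar\psi=\bar\varphi$ there, and (4.5) gives $\bar u=0$.

If $0\in F$, then $t^\flat=0$, so $\bar u$ vanishes identically. Conversely, let $\bar u=0$ and $h_0>0$ a.e. Then $t_0=0$, $Z=\emptyset$, and $m=0$ by complementarity. Thus $\bar\psi=\bar\varphi$, and (4.5) gives $\|\bar\varphi\|_\infty\le\kappa$.

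(iv) Since $\kappa\ge K$, (4.8) is valid. In $\Sigma_\tau$ we now have $v\ge h>h^\flat\ge u_a$. Hence $t_0\le\tau$ and $\omega=S^*m$ in $\Sigma_\tau$. We apply (4.3) in $\Sigma_\tau\cap A$, and (4.4) in $\Sigma_\tau\setminus A$, where $h>h^\flat\ge0$. The result is

$$m\le\kappa\,\Theta(\omega/\kappa)+K+\nu|u_a|\quad\text{in }\Sigma_\tau .$$

Lemma 4(ii) yields $\omega\le\kappa\zeta_{\bar u}+(K+\nu|u_a|)P$, and therefore

$$-\bar\psi\le\kappa\zeta_{\bar u}+K_1\quad\text{in }\Sigma_\tau .$$

Where $\zeta_{\bar u}\le1-K_1/\kappa$, this gives $\bar\psi\ge-\kappa$, and so $\bar u\le0$ by (4.2). For $t<\tau$, we have $\bar u=u^\flat\le0$. The first assertion is proved.

Now let $\gamma^*<1$ and $\kappa\ge K_1/(1-\gamma^*)$, so that $\kappa\ge K$. Since $\gamma_{\bar u}\le\gamma^*$, the first assertion gives $\bar u\le0=u^\flat$ in $B$. Outside $B$ we have $u^\flat=h^\flat$, hence $\bar u-u^\flat\le\bar y-y^\flat$. Theorem 2.2(i) shows that $\bar u\le u^\flat$. Together with (iii), this gives $\bar u=u^\flat$. □

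Under (H1), part (ii) applies with some $c>0$. The equivalence (4.7) then holds for all local solutions and all positive $\kappa\ge K-\nu c$.

The next theorem shows that the value one for the gain is the exact borderline.

**Theorem 4.4 (Optimality of the idle control)** *Fix all data except $\kappa$ and the targets $y_Q,y_T$. The following statements are equivalent.*

*(a) $u^\flat\in F$ and $\gamma^\flat<1$.*

*(b) For every pair of targets, $u^\flat$ is a strict local solution for all sufficiently large $\kappa$.*

*(c) For every pair of targets, $u^\flat$ is a local solution for at least one $\kappa>0$.*

*If $d$ and $b$ are convex in $y$, they are also equivalent to:*

*(d) For every pair of targets, $u^\flat$ is the only local solution for all sufficiently large $\kappa$.*

*If $u^\flat\in F$ and $\gamma^\flat>1$, then, whatever the targets, $u^\flat$ is not a local solution for $\kappa>K(1+P)/(\gamma^\flat-1)$.*

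**Proof** *A necessary condition.* Suppose that $\bar u=u^\flat$ is a local solution, and put $c=\|\bar\varphi^+\|_\infty$. On $A$ we have $\bar u<0$ and $\bar\lambda=-1$. Outside $A$ we have $\bar u=0$ and $\bar\lambda\le1$. So (4.1) gives, in $\Sigma_{t_0}$,

$$m\ge\omega-\bar\varphi+\kappa\ \text{ on }A,\qquad m\ge(\omega-\bar\varphi-\kappa)^+\ \text{ outside }A .$$

In both cases, $m\ge\kappa\Theta(\omega/\kappa)-c$. Since $\omega\ge S^*m$, Lemma 4(ii) yields $\omega\ge\kappa\zeta_{\bar u}-c\rho_{\bar u}$ in $\Sigma_{t_0}$.

In $B$ we have $\bar u=0<h$. By (4.5), almost every point of $B$ lies in $\Sigma_{t_0}$ and satisfies $\omega\le\bar\varphi+\kappa$. Hence

$$\kappa(\zeta_{\bar u}-1)\le\bar\varphi+cP\quad\text{a.e. in }B. \tag{4.9}$$

In particular, $\kappa(\gamma^\flat-1)\le K(1+P)$, which is the last assertion of the theorem.

*(c) implies (a).* Clearly $u^\flat\in F$. Choose $y_Q=y^\flat+1$ and $y_T=y^\flat(\cdot,T)+1$. Then $\bar\varphi$ is continuous in $\bar Q$. By Lemma 1(ii) with time reversed, it is negative for $t<T$. Thus (4.9) holds with $c=0$, and it extends to the closure $\bar B$ by continuity. It follows that $\zeta_{\bar u}<1$ at all points of $\bar B$ with $t<T$. At $t=T$, $\zeta_{\bar u}$ vanishes. Compactness gives $\gamma^\flat<1$.

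*(a) implies (b).* For $\varepsilon\in(0,1)$, let $I=[y^\flat(x,t)-\varepsilon,\,y^\flat(x,t)+\varepsilon]$ and

$$\hat d(x,t,y)=d(x,t,y^\flat(x,t))+\int_{y^\flat(x,t)}^yd_y\big(x,t,\mathbb P_I(z)\big)\,dz .$$

Define $\hat b$ in the same way. These functions satisfy Assumption 1 and agree with $d,b$ for $y\in I$. For all $y$, their derivatives differ from $d_y(\cdot,y^\flat)$ and $b_y(\cdot,y^\flat)$ by at most $C\varepsilon$.

The problem with $\hat d,\hat b$ has the same feasible idle control and the same sets $A,B$. By Lemma 4(iii), its constant $\gamma^*$ is less than one if $\varepsilon$ is small. We fix such an $\varepsilon$. By Theorem 4.3(iv), $u^\flat$ is the unique global solution of the modified problem for large $\kappa$.

Every $u\in F$ with $\|y_u-y^\flat\|_{L^\infty(Q)}\le\varepsilon$ has the same state in both problems. Hence $J(u)>J(u^\flat)$ for all such $u\neq u^\flat$. This proves strict local optimality, even in the sense of $L^p(\Sigma)$.

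Obviously, each of (b) and (d) implies (c). Finally, let $d,b$ be convex in $y$ and assume (a). If $u\ge u^\flat$, then $y_u\ge y^\flat$, so the coefficients of $S_u$ dominate those of $S_{u^\flat}$. Lemma 4(i) gives $\gamma^*=\gamma^\flat$, and Theorem 4.3(iv) yields (d). □

The gain condition holds automatically for sufficiently dissipative boundary conditions.

**Corollary 2** *Let $u^\flat\in F$, $d_y\ge0$ and $b_y\ge2$. Then $u^\flat$ is the only local solution for all sufficiently large $\kappa$.*

**Proof** By Lemmas 4 and 1, $\zeta_u\le\rho_u\le\hat\rho$, where $\hat\rho$ solves the backward heat equation with $\partial_n\hat\rho+\hat\rho=1$ and $\hat\rho(\cdot,T)=0$. The function $1-\hat\rho$ solves the homogeneous problem with terminal value one. It is continuous and positive on $\bar Q$ by Lemma 1(ii). Hence $\gamma^*<1$. □

For a large Tikhonov parameter, we can identify the exact threshold at which all local solutions vanish.

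**Corollary 3** *Assume (H1), and put $\kappa_*=\|\varphi_0\|_\infty$, where $\varphi_0$ belongs to $u=0$. For $\kappa<\kappa_*$, zero is not a local solution. There is $\nu_0$, independent of $\kappa$, such that zero is the only local solution whenever $\nu\ge\nu_0$ and $\kappa\ge\kappa_*$.*

**Proof** The first claim is contained in Theorem 4.3(iii). By (2.3), there is $L$ with $\|\varphi_u-\varphi_0\|_\infty\le L\|u\|_\infty$ on $F$. By (H1), there is $c>0$ with $h_{-c}>0$. Choose $\nu_0>L(1+P)$ such that $\nu_0c\ge L\sup_{u\in F}\|u\|_\infty$.

Let $\bar u$ be a local solution for $\nu\ge\nu_0$ and $\kappa\ge\kappa_*$, and put $e=L\|\bar u\|_\infty$. Then $|\bar\varphi|\le\kappa+e\le\kappa+\nu c$. Theorem 4.3(ii) gives $h>0$ and $\bar\mu=m$. By (4.4), $m\le S^*m+e$, so $\omega\le eP$ by Lemma 2. Hence $|\bar\psi|\le\kappa+e(1+P)$, and (4.2) yields

$$\|\bar u\|_\infty\le\frac{L(1+P)}\nu\|\bar u\|_\infty .$$

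Therefore $\bar u=0$. □

### 4.4. Examples

**Example 1 (The model problem)** In (1.1)–(1.3), we have $y^0=0$. By Theorem 4.3(iii), zero is the only local solution for $\kappa\ge K$.

At $\bar u=0$, condition (H3) reads $S1\le1+u_d/|u_a|$. Here $S1$ is the trace of the solution $z$ of the heat equation with $\partial_nz=1$ and $z(\cdot,0)=0$. Since $\int_\Omega z(x,T)\,dx=T|\Gamma|$, the maximum principle gives $\max_{\bar\Sigma}z\ge T|\Gamma|/|\Omega|$. So (H3) fails at $\bar u=0$ as soon as $T|\Gamma|/|\Omega|>1+u_d/|u_a|$.

**Example 2 (The sign of $h$ in (4.5) is needed)** Take

$$d=0,\quad b=y,\quad y_0=0,\quad \nu_Q=1,\quad\nu_T=0,\quad y_Q=-1,\quad u_a=-1 .$$

For $0<\varepsilon\le1$, Lemma 1 gives $y_{-\varepsilon}\ge-\varepsilon$. Hence the constant $-\varepsilon$ is feasible for every $u_d>0$. Moreover, (H1)–(H3) hold with $\delta=u_d$ and $u_0=u_a$.

Since $\varphi_0>0$ for $t<T$, we can fix $\kappa>0$ with $\kappa|\Sigma|<\int_\Sigma\varphi_0$. We then fix $\varepsilon$ such that $J(-\varepsilon)<J(0)$.

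Let $u_k$ be the solution for $u_d=1/k$. Lemma 3 gives $-1\le u_k\le(1+R1)/k$. A subsequence converges weakly in $L^p(\Sigma)$ to some $u^*\le0$ with $J(u^*)\le J(-\varepsilon)<J(0)$. Thus $u^*\ne0$, and $y_{u^*}(\cdot,T)<0$ on $\bar\Omega$.

The states converge uniformly. For some large $k$, the solution $\bar u=u_k$ therefore satisfies $\bar u\le h<0$ near $t=T$. For any bounded multiplier, $\bar\psi$ is continuous and vanishes at $t=T$. So $|\bar\psi|<\kappa$ and $\bar u<0$ hold together on a set of positive measure. The first implication in (1.4) fails there. So does the formula $\bar\lambda=\mathbb P_{[-1,1]}(-\bar\psi/\kappa)$ of Casas and Tröltzsch (2019), Theorem 4.5(iii).

**Example 3 (Measures are needed)** Let $\Omega=(0,1)$, $T=4$, $y_0=0$, $u_a=-1$, $u_d=1$, and

$$d=\tfrac12,\quad b(0,t,y)=y+1,\quad b(1,t,y)=-1,\quad\nu_Q=0,\quad\nu_T=1,\quad y_T=-2-M .$$

Lemma 1 gives $1+y^0\ge(1+x+x^2)/4$, so (H1) holds. The control

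$$\bar u(0,t)=1-t/2,\qquad\bar u(1,t)=-1$$

is feasible, with $\bar y=-t/2$ and $h=1-t/2$. We show that it is optimal for large $M$.

For $u\in F$, put $\xi_0=(h_u-u)(0,\cdot)\ge0$, $\xi_1=u(1,\cdot)+1\ge0$ and $W_i=\int_0^T\xi_i\,dt$. The function $z=y_u-\bar y$ solves the heat equation with zero initial value, with $\partial_nz=-\xi_0$ at $x=0$ and $\partial_nz=\xi_1$ at $x=1$. Hence $z(0,\cdot)=k_1*\xi_1-k_0*\xi_0$, where, for $0<t\le4$ and $c=2e^{-4\pi^2}$,

$$k_0(t)=1+2\sum_{n\ge1}e^{-n^2\pi^2t}\ge1+c,\qquad k_1(t)=1+2\sum_{n\ge1}(-1)^ne^{-n^2\pi^2t}\le1 .$$

Feasibility requires $z(0,T)\ge0$, so $W_1\ge(1+c)W_0$. Therefore

$$\int_\Omega z(x,T)\,dx=W_1-W_0\ge\frac c{2+c}(W_0+W_1).$$

Both kernels are integrable, so $\|u-\bar u\|_{L^1(\Sigma)}\le C(W_0+W_1)$. For large $M$, we obtain

$$J(u)-J(\bar u)\ge M\int_\Omega z(x,T)\,dx-(\nu+\kappa)\|u-\bar u\|_{L^1(\Sigma)}\ge0 .$$

Here $Z=\Gamma\times\{T\}$. Suppose that a multiplier has $\eta=0$. By (4.3) and Lemma 2, $m$ is bounded, so $\bar\psi$ is continuous with $\bar\psi(\cdot,T)=M$. If $M>\kappa+\nu$, (4.2) gives $\bar u(0,t)=-1$ near $T$, which is false. Thus, for large $M$, every multiplier contains a Dirac mass.

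**Example 4 (The constant 2 in Corollary 2 is optimal)** Let $1<\beta<2$, $T>1$, $y_0=0$, $u_d=1$, $u_a=-T$, and

$$d=1,\qquad b=\beta(y+t)+\min\{0,1-t\}.$$

Then $y^\flat=-t$, $u^\flat=\min\{0,1-t\}\in F$, $A=\Sigma_1$ and $B=\Gamma\times(0,1)$.

For $t>1$, the function $\zeta=\zeta_{u^\flat}$ solves the backward heat equation with $\partial_n\zeta+(\beta-1)\zeta=1$. The first Robin eigenvalue is positive, so $\zeta(\cdot,1)\to1/(\beta-1)>1$ in $H^1(\Omega)$ as $T\to\infty$. Hence $\gamma^\flat\ge\max_\Gamma\zeta(\cdot,1)>1$ for large $T$. By Theorem 4.4, $u^\flat$ is then not locally optimal for large $\kappa$, whatever the targets.

## 5. Appendix

We prove Theorem 4.2. If $t_0=T$, there is nothing to show, so let $t_0<T$. We work in the vector space $X=\bigcup_{\theta>t_0}X_\theta$. It contains $C_c(\Sigma_{t_0})$, and $S$ maps it into $C_c(\Sigma_{t_0})$.

### 5.1. A positive linear functional

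For $\xi\in X$, define the convex function

$$V(\xi)=\inf\{\ell(w):w\in D,\ w-Sw\le s+\xi\}.$$

Theorem 4.1 gives $V(0)=0$. For $\xi\in X_\theta$ and small $|\varepsilon|$, Lemma 5 shows that $w=w_0+\varepsilon(\xi+R\xi)$ belongs to $D$. It satisfies $w-Sw=s+\varepsilon\xi$, so $V(\varepsilon\xi)<\infty$.

By convexity, $V$ never takes the value $-\infty$, and its directional derivative at zero is a finite sublinear functional. The algebraic Hahn–Banach theorem provides a linear functional $\mathcal M$ on $X$ with $V\ge-\mathcal M$. For $\xi\ge0$ we have $V(\xi)\le0$, so $\mathcal M$ is positive.

Let $w\in X_\theta$ with $\theta\in(t_0,T)$ and $w\ge-r$. Then $w\in D$, and $w$ is admissible in the definition of $V(\xi)$ for $\xi=w-Sw-s\chi_{\Sigma_\theta}$. Hence

$$\ell(w)+\mathcal M(w-Sw)\ge\mathcal M(s\chi_{\Sigma_\theta})\ge0 .$$

The choice $w=0$ gives $\mathcal M(s\chi_{\Sigma_\theta})=0$. By positivity,

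$$\mathcal M(\phi s)=0\qquad\forall\phi\in X. \tag{5.1}$$

By the Riesz theorem, $\mathcal M$ is represented on $C_c(\Sigma_{t_0})$ by a nonnegative Radon measure $\bar\mu$. Thus $\mathcal M(Sw)=\int(S^*\bar\mu)w$ for $w\in X$. With $\bar\psi=\bar\varphi-S^*\bar\mu$, we arrive at

$$\int_{\Sigma_{t_0}}\Big[(\bar\psi+\nu\bar u)w+\kappa\big(|\bar u+w|-|\bar u|\big)\Big]+\mathcal M(w)\ge0\qquad\forall w\in X,\ w\ge-r. \tag{5.2}$$

### 5.2. Identification of the multiplier

*Outside $Z$.* Let $\phi\ge0$ be bounded and vanish outside a compact subset of the open set $\Sigma_{t_0}\setminus Z$. On this subset, $r+s=h-u_a$ has a positive lower bound. By (5.1),

$$\mathcal M(\phi)=\mathcal M\big(\phi r/(r+s)\big).$$

Inserting $w=-\varepsilon\phi r/(r+s)$ with small $\varepsilon>0$ in (5.2), we find

$$0\le\mathcal M(\phi)\le\int\big(|\bar\psi|+\nu|\bar u|+\kappa\big)\phi .$$

The Radon–Nikodym theorem and an exhaustion by compact sets yield a function $m$ on $\Sigma_{t_0}\setminus Z$ with $0\le m\le|\bar\psi|+\nu|\bar u|+\kappa$ and $\mathcal M(\phi)=\int m\phi$ for all such $\phi$. In particular, $\bar\mu=m\,d\sigma dt$ outside $Z$, and $ms=0$ by (5.1).

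Now take $w=(u-\bar u)\chi_E$ in (5.2), where $u\ge u_a$ is rational and $E$ is measurable and relatively compact in $\Sigma_{t_0}\setminus Z$. It follows that, at almost every point outside $Z$, the value of $\bar u$ minimizes

$$u\mapsto(\bar\psi+\nu\bar u+m)u+\kappa|u|\quad\text{on }[u_a,\infty).$$

This is (4.1), with $\bar\lambda=\operatorname{sign}\bar u$ where $\bar u\ne0$ and $\bar\lambda=-(\bar\psi+m)/\kappa\in[-1,1]$ where $\bar u=0$.

*On $Z$.* Here $\bar u=u_a=h$ almost everywhere. We put $\bar\lambda=-1$ and $m=(\kappa-\nu u_a-\bar\psi)^+$. Then (4.1) holds on $Z$, and $m$ is locally integrable in $\Sigma_{t_0}$.

For a compact set $E\subset Z$, the choice $w=|u_a|\chi_E$ in (5.2) and the positivity of $\mathcal M$ give

$$\int_E(\kappa-\nu u_a-\bar\psi)\le\mathcal M(\chi_E)\le\inf\{\mathcal M(\phi):\phi\in C_c(\Sigma_{t_0}),\ \phi\ge\chi_E\}=\bar\mu(E).$$

We apply this to the compact subsets of $Z\cap\{m>0\}$. By inner regularity, $\bar\mu\ge m\,d\sigma dt$ on $Z$. Hence $\eta=\bar\mu-m\,d\sigma dt$ is nonnegative and concentrated on $Z$. This completes the proof of Theorem 4.2. □

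## References

Arendt, W., ter Elst, A.F.M. and Glück, J. (2020) Strict positivity for the principal eigenfunction of elliptic operators with various boundary conditions. *Adv. Nonlinear Stud.*, **20** (3), 633–650.

Bergounioux, M. and Tröltzsch, F. (1999) Optimal control of semilinear parabolic equations with state-constraints of bottleneck type. *ESAIM Control Optim. Calc. Var.*, **4**, 595–608.

Casas, E., Herzog, R. and Wachsmuth, G. (2012) Optimality conditions and error analysis of semilinear elliptic control problems with $L^1$ cost functional. *SIAM J. Optim.*, **22** (3), 795–820.

Casas, E. and Tröltzsch, F. (2019) Optimal sparse boundary control for a semilinear parabolic equation with mixed control-state constraints. *Control and Cybernetics*, **48** (1).

Casas, E. and Tröltzsch, F. (2020) Sparse optimal control for the heat equation with mixed control-state constraints. *Math. Control Relat. Fields*, **10** (3), 471–491.

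Casas, E. and Tröltzsch, F. (2021) Sparse optimal control for a semilinear heat equation with mixed control-state constraints – regularity of Lagrange multipliers. *ESAIM Control Optim. Calc. Var.*, **27**, article 2.

Dmitruk, A.V. and Osmolovskii, N.P. (2022) Local minimum principle for an optimal control problem with a nonregular mixed constraint. *SIAM J. Control Optim.*, **60** (4), 1919–1941.

El Mezegueldy, R. and Dardour, Z. (2026) Sparse optimal control for a class of infinite-dimensional bilinear systems: optimality conditions and uniqueness. arXiv:2611.23098.

Khanh, H. and Kien, B.T. (2023) Regularity of multipliers and second-order optimality conditions of KKT-type for semilinear parabolic control problems. arXiv:2309.01368.

Meyer, C., Rösch, A. and Tröltzsch, F. (2006) Optimal control of PDEs with regularized pointwise state constraints. *Comput. Optim. Appl.*, **33**, 209–228.

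Nittka, R. (2014) Inhomogeneous parabolic Neumann problems. *Czechoslovak Math. J.*, **64** (3), 703–742. Numbering as in arXiv:1108.6227.

Rösch, A. and Tröltzsch, F. (2007) On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear equations with mixed pointwise control-state constraints. *SIAM J. Control Optim.*, **46** (3), 1098–1115.

Stadler, G. (2009) Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. *Comput. Optim. Appl.*, **44**, 159–181.

Tröltzsch, F. (1979) A minimum principle and a generalized bang-bang principle for a distributed optimal control problem with constraints on control and state. *Z. Angew. Math. Mech.*, **59** (12), 737–739.
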